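\documentclass[a4paper, 10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calh}{\mathcal H}
\newcommand{\inner}[1]{\left\langle#1\right\rangle_{\calh}}
\newcommand{\norm}[1]{\left\|#1\right\|_{\calh}}
\newcommand{\supnorm}[1]{\left\|#1\right\|_{\infty}}
\newcommand{\fa}{\;\;\hbox{ for all }\;}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title{A short convergence proof for the greedy approximation of linear functionals in
Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Santin, Karvonen and Haasdonk that greedy kernel
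quadrature converges with rate $n^{-1/2}$. The proof expands one square, applies the hypothesis on the
functional to one function, and sums over the iterations. It simplifies the classical argument for the relaxed
greedy algorithm, and it needs no power function, no orthogonality of the residual, no lemma on recursive
sequences, and no representation of the functional by a measure or a convex combination.

The resulting constant is at most the original one, and we show that for no $n$ can it be reduced by a uniform
factor. Other selection rules are treated in the same way.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $K$ be a continuous and strictly positive definite kernel on a bounded and Lebesgue measurable set
$\Omega\subset\R^d$, and let $\calh$ be its reproducing kernel Hilbert space. We want to recover a functional
$L\in\calh'$ from function values, using centers $X:=\{x_i\}_{i=1}^n\subset\Omega$ and weights
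$W:=(w_i)_{i=1}^n\in\R^n$. The corresponding quadrature rule and its worst-case error are
\begin{align*}
Q_{X,W,L}(f):=\sum_{i=1}^n w_i f(x_i),\qquad
e_{\calh}(Q_{X,W,L}):=\sup_{\norm{f}\leq 1}\left|L(f)-Q_{X,W,L}(f)\right|,
\end{align*}
and $Q_{X,L}$ stands for the rule with the best weights for $X$. The greedy algorithm of \cite{Schaback2014},
also known as sequential Bayesian quadrature \cite{Huszar2012}, builds nested sets $X_n$ by adding at each step
a center which makes this error as small as possible.

Santin, Karvonen and Haasdonk \cite{SKH} study this algorithm for functionals which satisfy, for some
$1\leq q\leq\infty$ and $c_L\geq 0$,
\begin{align}\label{eq:Lq}
|L(f)|\leq c_L\|f\|_{L_q(\Omega)}\fa f\in\calh.
\end{align}
Their main result \cite[Theorem 19]{SKH} is that for all $n\in\N$
\begin{align}\label{eq:original}
e_{\calh}(Q_{X_n,L})\leq c_G\, n^{-1/2},\qquad
c_G:=\max\Big\{\norm{v_L},\; c_L|\Omega|^{1/q}\max_{x\in\Omega}\sqrt{K(x,x)}\Big\},
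\end{align}
where $v_L$ is the Riesz representer of $L$. Our goal is to prove \eqref{eq:original} with as few tools as
possible.

The original proof uses the Newton basis and the power function to identify the algorithm with $f/P$-greedy
interpolation (see also \cite{Wirtz2013}). It then follows DeVore and Temlyakov \cite{DeVore1996} in deriving and
solving a quadratic recursion for the squared error. The same recursion underlies the recent entropy-based
estimates of \cite{LiSiegel,KarvonenSantin}, which give faster rates under further assumptions that we do not
make here. A second classical approach is that of Jones \cite{Jones1992} and Barron \cite{Barron1993} for the
relaxed greedy algorithm. In its sharp form, due to Barron, Cohen, Dahmen and DeVore \cite[Theorem 2.2]{BCDD},
it writes the target as a convex combination and averages over the terms.

We follow the second approach, but we approximate $nv_L$ in place of $v_L$ at step $n$, and we apply
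\eqref{eq:Lq} to the part of $nv_L$ which is still to be approximated. This shows directly that the squared error
for $nv_L$ grows by at most a constant per step, and \eqref{eq:original} follows on dividing by $n^2$.

The comparison step of length $1/n$, the resulting one-step inequality and its constant all appear, for general
dictionaries, in \cite{BCDD}. Tracking an unnormalized error whose square grows linearly is the idea of
Novikoff's perceptron proof \cite{Novikoff}, and the same scaling is used in kernel herding \cite{Chen2010}. Our
contribution is the direct derivation of the one-step inequality from \eqref{eq:Lq}, which removes the convex
combination and the averaging without any loss in the constant.

Section \ref{sec:approx} fixes the notation and Section \ref{sec:greedy} defines the algorithm. The proof is given
in Section \ref{sec:convergence}, where it is also compared with the existing ones. Section \ref{sec:sharp},
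which is not needed for \eqref{eq:original}, shows that the constant is sharp.

\section{Kernels and weight-optimal quadrature}\label{sec:approx}

The only properties of $\calh$ and $L$ that we need are
\begin{align}\label{eq:reproducing}
f(x)=\inner{f,K(\cdot,x)},\qquad L(f)=\inner{f,v_L}\fa f\in\calh,\ x\in\Omega.
\end{align}
In particular $\norm{K(\cdot,x)}^2=K(x,x)$. For a finite set $X\subset\Omega$ we write $V(X)$ for the span of the
functions $K(\cdot,x)$, $x\in X$, with $V(\emptyset):=\{0\}$. The orthogonal projection $\Pi_X v$ is the element
of $V(X)$ which is closest to $v\in\calh$. The following fact is standard.

\begin{prop}[Worst-case error]\label{prop:wce}
For every finite set $X\subset\Omega$ we have
\begin{align*}
e_{\calh}(Q_{X,L})=\min_{s\in V(X)}\norm{v_L-s}=\norm{v_L-\Pi_X v_L}.
\end{align*}
\end{prop}
\begin{proof}
By \eqref{eq:reproducing}, the functional $L-Q_{X,W,L}$ is represented by $v_L-\sum_i w_iK(\cdot,x_i)$, so the
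two have the same norm. Minimizing over $W$ gives the claim.
\end{proof}

We set $\supnorm{f}:=\sup_{x\in\Omega}|f(x)|$ and $\kappa:=\sup_{x\in\Omega}\sqrt{K(x,x)}$. We assume
$\kappa<\infty$, as is implicit in the definition of $c_G$, so every $f\in\calh$ is bounded. Since
$\|f\|_{L_q(\Omega)}\leq|\Omega|^{1/q}\supnorm{f}$, where $|\Omega|^{1/\infty}:=1$, condition \eqref{eq:Lq} implies
\begin{align}\label{eq:sup}
|L(f)|\leq c\supnorm{f}\fa f\in\calh
\end{align}
with $c:=c_L|\Omega|^{1/q}$. From now on we work with \eqref{eq:sup}, which makes sense on any nonempty set
$\Omega$ and without continuity of $K$.

\section{The greedy selection}\label{sec:greedy}

\begin{definition}[Greedy algorithm \cite{Schaback2014,SKH}]\label{def:greedy}
Starting from $X_0:=\emptyset$, the greedy sets are $X_n:=X_{n-1}\cup\{x_n\}$, $n\geq 1$, where
\begin{align*}
x_n\in\argmin_{x\in\Omega\setminus X_{n-1}}e_{\calh}\left(Q_{X_{n-1}\cup\{x\},L}\right).
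\end{align*}
\end{definition}

As in \cite{SKH}, the definition presupposes that the minima are attained, and ties are broken arbitrarily. A
version which needs no minimizers is included in Corollary \ref{cor:rules}.

We abbreviate $e_n:=e_{\calh}(Q_{X_n,L})$. The inequality $e_n\leq e_{\calh}(Q_{X_{n-1}\cup\{x\},L})$ holds for
$x\notin X_{n-1}$ by definition, and for $x\in X_{n-1}$ because $X_{n-1}\subset X_n$. By Proposition
\ref{prop:wce} it can be written as
\begin{align}\label{eq:greedy}
e_n\leq\norm{v_L-s-tK(\cdot,x)}\fa s\in V(X_{n-1}),\ t\in\R,\ x\in\Omega.
\end{align}

\section{Convergence for greedy points and bounded kernels}\label{sec:convergence}

We can now prove the result.

\begin{theorem}[Convergence of greedy quadrature]\label{th:main}
Let $K$ be a strictly positive definite kernel on a set $\Omega$ with $\kappa<\infty$, and let $L\in\calh'$
satisfy \eqref{eq:sup}. Then for all $n\geq 1$ the greedy sets satisfy
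\begin{align*}
e_{\calh}(Q_{X_n,L})=\norm{v_L-\Pi_{X_n}v_L}\leq c_*\,n^{-1/2},\qquad
c_*:=\left(c^2\kappa^2-\norm{v_L}^2\right)^{1/2}.
\end{align*}
In particular, \eqref{eq:Lq} implies \eqref{eq:original}.
\end{theorem}
\begin{proof}
Let $h:=nv_L-(n-1)\Pi_{X_{n-1}}v_L$, so that $\norm{h-v_L}=(n-1)e_{n-1}$. We use \eqref{eq:greedy} with
$s=(1-1/n)\Pi_{X_{n-1}}v_L$ and $t=\pm c/n$, then expand the square by \eqref{eq:reproducing}, and then apply
\eqref{eq:sup} to $h$:
\begin{align*}
n^2e_n^2
&\leq\inf_{x\in\Omega,\ \sigma=\pm1}\norm{h-\sigma cK(\cdot,x)}^2
\leq\norm{h}^2-2c\supnorm{h}+c^2\kappa^2\\
&\leq\norm{h}^2-2\inner{h,v_L}+c^2\kappa^2
=(n-1)^2e_{n-1}^2+c^2\kappa^2-\norm{v_L}^2.
\end{align*}
Summing over the first $n$ steps gives $n^2e_n^2\leq n\,(c^2\kappa^2-\norm{v_L}^2)$. Hence $c_*$ is real and
$e_n\leq c_*n^{-1/2}$. Finally, for $c=c_L|\Omega|^{1/q}$ we have $c_*\leq c\kappa\leq c_G$.
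\end{proof}

The proof uses the definition of the algorithm once and the hypothesis on $L$ once, and it has no case
distinctions. The best existing arguments are also short, so we list the steps that are saved.

\begin{rem}[Comparison with the orthogonal greedy argument]
Without the Newton basis and the power function, the proof in \cite{SKH} reduces to that of
\cite[Theorem 3.7]{DeVore1996} and \cite[Theorem 2.1]{BCDD}. There one optimizes the length of a step, and bounds
the gain from below by the orthogonality of the residual, to arrive at
\begin{align*}
e_n^2\leq e_{n-1}^2\left(1-\frac{e_{n-1}^2}{c^2\kappa^2}\right).
\end{align*}
A second argument is then needed to solve this recursion: either an induction with two cases \cite{BCDD}, or a
passage to reciprocals after vanishing errors are excluded, as in \cite[Lemma 3.5]{LiZhang}. A dual variant,
developed for $L_p$ spaces in \cite[Section 2.3]{LiZhang}, amounts in a Hilbert space to dividing the residuals by
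their squared norms, proving that the increments are orthogonal, and bounding each increment from below. The
proof of Theorem \ref{th:main} has no optimized step and no orthogonality relation, and its one inequality is
summed as it stands.
\end{rem}

\begin{rem}[Comparison with the relaxed greedy argument]
The closest proof is that of \cite[Theorem 2.2]{BCDD}, whose authors note that it also covers stepwise
projection, the abstract form of Definition \ref{def:greedy}. The function $h/n$ occurs in their selection rule
(2.10). They expand the target in the dictionary with nearly minimal coefficients, average the one-step error
with these coefficients, pass to the limit, and conclude by induction. To use this under \eqref{eq:Lq} one must
first show, by a separation theorem, that $v_L$ lies in the closed convex hull of the functions
$\pm cK(\cdot,x)$. In our proof the inequality $L(h)\leq c\supnorm{h}$ replaces the separation, the expansion,
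the averaging and the limit.

It matters that \eqref{eq:sup} is applied to $h$. If for the same step it is applied to the residual
$v_L-\Pi_{X_{n-1}}v_L$, as in the older relaxed arguments \cite{Jones1992,DeVore1996}, a term
$\norm{v_L-\sigma cK(\cdot,x)}^2$ remains. Estimating it by the triangle inequality gives the constant
$\norm{v_L}+c\kappa$, which is too large for \eqref{eq:original}.
\end{rem}

In \cite[Corollary 20]{SKH} the bound \eqref{eq:original} is extended to two selection rules which are defined
through the residual $r_n:=v_L-\Pi_{X_n}v_L$. The same scaling covers these rules and their weak forms. Here we do
use the orthogonality of the residual and, in order to state the rules, the power function
$P_n(x):=\norm{K(\cdot,x)-\Pi_{X_n}K(\cdot,x)}$, which is positive outside $X_n$.

\begin{cor}[Weak and residual-based selection rules]\label{cor:rules}
Let $K$ and $L$ be as in Theorem \ref{th:main}, let $0<\gamma\leq1$, and let $\omega_n$ be functions with
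$P_{n-1}\leq\omega_n\leq\kappa$. If the points $x_n\in\Omega\setminus X_{n-1}$ are selected such that
\begin{align}\label{eq:weak}
\frac{|r_{n-1}(x_n)|}{\omega_n(x_n)}\geq\gamma\sup_{x\in\Omega\setminus X_{n-1}}\frac{|r_{n-1}(x)|}{\omega_n(x)},
\end{align}
then $e_n\leq\gamma^{-1}c\kappa\,n^{-1/2}$ for all $n\geq1$.
\end{cor}
\begin{proof}
The residual $r:=r_{n-1}$ is orthogonal to $V(X_{n-1})$, so it vanishes on $X_{n-1}$ and $L(r)=e_{n-1}^2$. Choose
$\sigma=\pm1$ with $\sigma r(x_n)\geq0$ and set
\begin{align*}
g:=\frac{\sigma c\kappa}{\gamma\,\omega_n(x_n)}\left(K(\cdot,x_n)-\Pi_{X_{n-1}}K(\cdot,x_n)\right)\in V(X_n).
\end{align*}
From $P_{n-1}\leq\omega_n$ we get $\norm{g}\leq c\kappa/\gamma$. From \eqref{eq:weak}, $\omega_n\leq\kappa$ and
\eqref{eq:sup} we get
\begin{align*}
\inner{r,g}=\frac{c\kappa\,|r(x_n)|}{\gamma\,\omega_n(x_n)}\geq c\supnorm{r}\geq L(r)=e_{n-1}^2.
\end{align*}
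Therefore
\begin{align*}
n^2e_n^2\leq\norm{nr-g}^2\leq(n^2-2n)e_{n-1}^2+\frac{c^2\kappa^2}{\gamma^2}
\leq(n-1)^2e_{n-1}^2+\frac{c^2\kappa^2}{\gamma^2},
\end{align*}
and we sum as before.
\end{proof}

For $\gamma=1$, the choices $\omega_n=\kappa$ and $\omega_n(x)=\sqrt{K(x,x)}$ give the two rules of
\cite[Corollary 20]{SKH}, namely the $f$-greedy rule and the rule of \cite{Oettershagen2017}. The choice
$\omega_n=P_{n-1}$ gives the weak $f/P$-greedy rule. Since $|r_{n-1}|\leq e_{n-1}P_{n-1}$, the supremum in
\eqref{eq:weak} is finite, and for $\gamma<1$ an admissible point exists whenever $X_{n-1}\neq\Omega$.

\begin{rem}[Constrained weights]
Since the proof of Theorem \ref{th:main} uses no orthogonality, the bound $e_n\leq c_*n^{-1/2}$ also holds if, throughout
Definition \ref{def:greedy}, the weights are optimized subject to $\sum_i|w_i|\leq c$. Indeed, replace
$\Pi_{X_{n-1}}v_L$ by the representer of the constrained rule. The comparison rule multiplies the old weights by
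$1-1/n$ and adds a weight $\pm c/n$, so it is again admissible. If $L$ is the integral with respect to a
probability measure, then $L(h)\leq\sup_{x\in\Omega}h(x)$, so $c=\sigma=1$ suffices and the weights can be required
to be nonnegative with sum one. Rates of this kind are well known for relaxed greedy and conditional gradient
methods \cite{Jones1992,Bach2012}.
\end{rem}

\section{Sharpness of the constant}\label{sec:sharp}

Although the step $1/n$ is fixed in advance, no choice of centers and weights improves the bound of Theorem
\ref{th:main} by a factor independent of $K$ and $L$. The following example is a continuous version of the
classical problem of estimating a constant in white noise.

\begin{prop}[Lower bound]\label{prop:sharp}
Let $\Omega:=[0,1]$ and $L(f):=\int_0^1f(x)\,dx$, so that we can take $q=c_L=c=1$. For every $n\geq1$ and
$0<\rho<1$ there is a continuous and strictly positive definite kernel on $\Omega$ such that $c_*>0$ and every
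rule with $n$ centers satisfies
\begin{align*}
e_{\calh}(Q_{X,W,L})\geq\rho\,c_*\,n^{-1/2}.
\end{align*}
\end{prop}
\begin{proof}
Let $0<\delta<1/n$, let $\chi_x$ be the indicator function of $[x,x+\delta]$, and define
\begin{align*}
K(x,y):=1+\int_{\R}\chi_x(t)\chi_y(t)\,dt=1+\max\{\delta-|x-y|,0\}.
\end{align*}
This kernel is continuous, and it is strictly positive definite because the functions $\chi_x$ are linearly
independent in $L_2(\R)$. Set $S:=\sum_iw_i$ and $\psi(t):=\int_0^1\chi_x(t)\,dx$, so that $0\leq\psi\leq\delta$ and
$\int_{\R}\psi=\delta$. By \eqref{eq:reproducing}, the squared norm of $L-Q_{X,W,L}$ is obtained by applying this
functional to both variables of $K$, and Fubini's theorem gives
\begin{align}\label{eq:example}
e_{\calh}(Q_{X,W,L})^2=(1-S)^2+\int_{\R}\Big(\psi(t)-\sum_{i=1}^nw_i\chi_{x_i}(t)\Big)^2dt.
\end{align}
For $W=0$ this shows that $1\leq\norm{v_L}^2\leq1+\delta^2$. As $\kappa^2=1+\delta$, we have $0<c_*^2\leq\delta$.

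Now let $U:=\bigcup_i[x_i,x_i+\delta]$ and $\theta:=\delta^{-1}\int_U\psi$, so that
$0\leq\theta\leq|U|\leq n\delta<1$. The function which is squared in the integral in \eqref{eq:example} has integral
$\delta(\theta-S)$ over $U$. The Cauchy--Schwarz inequality, first on $U$ and then in $\R^2$, yields
\begin{align*}
e_{\calh}(Q_{X,W,L})^2\geq(1-S)^2+\frac{\delta}{n}(S-\theta)^2\geq\frac{(1-\theta)^2}{1+n/\delta}
\geq c_*^2\,\frac{(1-n\delta)^2}{n+\delta}.
\end{align*}
The last fraction tends to $1/n$ as $\delta\to0$, so it exceeds $\rho^2/n$ for small $\delta$.
\end{proof}

\section{Future work}

The kernels of Proposition \ref{prop:sharp} depend on $n$, and for a fixed kernel the convergence can be much
faster. For Sobolev kernels of smoothness $\tau>d/2$ and doubling measures whose support satisfies an interior
cone condition, Karvonen and Santin \cite{KarvonenSantin} prove the rate $n^{-\tau/d}$ for the algorithm of
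Definition \ref{def:greedy}. Our argument does not give this rate, and it would be interesting to know whether it
has a proof of comparable length.

\end{document}
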